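# Robust Multi-Good Screening Is Worth One Buyer

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller of $n$ goods knows the joint distribution of their values but not what buyers know, and she maximizes worst-case revenue. Values are nonnegative and additive, have finite means, and are common when there are several buyers. The prior is otherwise arbitrary. We show that no mechanism with $k$ buyers guarantees more than can be guaranteed by auctioning the grand bundle to $k+1$ buyers and always selling it. As the number of goods grows, this bound is tight for every distribution of total value. Pure bundling therefore secures a fraction $1-1/k$ of the optimal guarantee, and this constant is best possible. With one buyer, we find the sharp bound on the loss from pure bundling, and we show that categorical bundling is within a universal constant of every monotone or subadditive mechanism. Against unrestricted one-buyer mechanisms, the worst-case gap is finite and exponential in $n$.

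## 1. Introduction

How much does a seller give up by bundling? In the Bayesian model she can lose almost everything. With just two correlated goods, bundled and separate sales may earn an arbitrarily small share of the optimal revenue (Hart and Nisan, 2019; see also Briest et al., 2015).

Robustness makes a better case for simple mechanisms. Separate sales are optimal when only the marginal distributions are known (Carroll, 2017). Pure bundling is optimal when the prior is exchangeable and the buyer's information is unknown (Deb and Roesler, 2024). Che and Zhong (2025) weaken exchangeability to *stochastic comonotonicity*, under which each good's expected share of total value does not depend on that total. They also show that categorical bundling is optimal when the seller's knowledge of dispersion is organized by a partition of the goods.

In each of these results, the seller's knowledge has a structure that matches the mechanism. The structure fails if one good appeals mainly to high spenders, or if the seller has data on overlapping bundles. We ask what remains of the case for bundling without it.

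Our first result, Theorem 1, covers any number of goods, any prior with finite means, and one or more buyers with common values. The optimal guarantee with $k$ buyers is at most the guarantee from always selling the grand bundle to one of $k+1$ buyers. Given only the distribution of total value, no smaller bound holds. Two sharp bounds follow. Pure bundling secures a fraction $1-1/k$ of the optimal guarantee. With one buyer, if pure bundling guarantees $B$ and the expected surplus is $m$, no mechanism guarantees more than $B(\log x+1/x)$, where $x\ge1$ solves $x-\log x=m/B$.

This last factor grows slowly, but it is unbounded. Our second result, Theorem 2, shows that categories help. We sort the goods by the segment of the market from which their value comes. With one buyer, the better of this partition and the grand bundle is within a factor $12$ of every mechanism whose payments rise with values. It is within a factor $25$ of every subadditive mechanism, a class that includes all mixed bundling with discounts. Theorem 3 shows that both the categories and the restriction on the benchmark are needed. Theorem 4 carries the one-buyer bounds to ambiguity sets defined by convex moment inequalities.

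The paper draws on two literatures. The first studies informational robustness. Roesler and Szentes (2017) and Du (2018) solve the case of one good and one buyer. Bergemann, Brooks and Morris (2016) and Brooks and Du (2021) treat auctions of one common-value good, and the latter also solve the case in which the good must be sold. Brooks and Du (2024) characterize guarantees in general environments, including multi-good auctions, by linear programs. Exponential signals, proportional allocations and the first-order method behind Lemmas A.1 and A.2 come from these papers. Our contribution is the comparison between multi-good mechanisms and bundling for all priors, together with its tightness.

The second literature compares simple and optimal Bayesian mechanisms. Theorem 1 is a multi-good counterpart of Bulow and Klemperer (1996), and its proof uses Kirkegaard's (2006) device of giving unsold goods to the extra buyer. Huang (2026) proves a Bulow–Klemperer theorem for bundling with one original buyer and independent regular items. The constant-factor bound of Babaioff et al. (2020) also assumes independence. Under correlation, every succinctly described mechanism can lose a factor of order $\log n$ to subadditive pricing (Chawla, Teng and Tzamos, 2022), so the Bayesian analogue of Theorem 2 fails. Cai, Li and Wu (2025) allow arbitrary correlation, but there the seller chooses the buyer's information.

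Section 2 sets out the model. Sections 3–6 present Theorems 1–4, and Section 7 concludes. All proofs are in the Appendix.

## 2. Model

A seller has goods $N=\{1,\dots,n\}$ and faces $k\ge1$ risk-neutral buyers with quasilinear utility. The buyers share an additive value vector $v\in\mathbb R^n_+$, drawn from a prior $G$. Write $|\cdot|$ for the $\ell_1$ norm and $v(K)=\sum_{i\in K}v_i$. The *total value* is $Y=|v|$, and we assume $m:=\mathbb E Y\in(0,\infty)$.

**Mechanisms.** With $k\ge2$, a mechanism gives each buyer $b$ a compact metric message space, an allocation $q_b\in[0,1]^n$ and a payment $t_b\in\mathbb R$. Allocations and payments are continuous in the messages, $\sum_b q_b\le\mathbf 1$, and each buyer has a message at which he always pays zero. The mechanism's *guarantee* is the infimum of expected revenue over all information structures about $v$ and all Bayes–Nash equilibria.

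With $k=1$ we follow Che and Zhong and use direct mechanisms $M=(q,t):\mathbb R^n_+\to[0,1]^n\times\mathbb R_+$ that are Borel, incentive compatible and individually rational. The buyer reports his posterior mean of $v$. Its distribution lies in the set $\mathcal F_G$ of mean-preserving contractions of $G$, and the guarantee is $\inf_{F\in\mathcal F_G}\int t\,dF$.

A mechanism is *must-sell* if $\sum_bq_b=\mathbf 1$ always. It is *pure bundling* if each $q_b$ has equal coordinates. Let $R_k^*$ be the supremum of the guarantee over all mechanisms, and $B_k$ the supremum over pure bundling. We abbreviate $R^*=R_1^*$ and $B=B_1$. With one buyer and a partition $\mathcal K$ of $N$, *$\mathcal K$-bundled* (or *categorical*) *sales* offer each $K\in\mathcal K$ as a separate bundle at a random price.

**Ranks.** Let $T$ be a unit exponential variable such that $Y$ is a nondecreasing function of $T$, with ties in $Y$ broken by independent randomization. Thus $e^{-T}$ is the share of the population ranked above $v$.

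Let $\Gamma_j$ be the increasing function of $T$ that is distributed as a sum of $j$ independent unit exponentials, and set $\Gamma_0=0$. Then $T=\Gamma_1\le\Gamma_2\le\cdots$. Write $Y=y_j(\Gamma_j)$ with $y_j$ nondecreasing and right-continuous. Define
$$W_k:=\mathbb E\Big[\frac{kY}{\Gamma_{k+1}}\Big]=\mathbb E[y_{k+1}(\Gamma_k)].\tag{1}$$
The two expressions agree because the density of $\Gamma_k$ at $\sigma$ is $k/\sigma$ times that of $\Gamma_{k+1}$. The number $W_k$ depends only on the distribution of total value.

## 3. The Value of Multi-Good Screening

**Theorem 1.** *Let $k\ge1$.*

1. *For every $n$ and every prior, $R_k^*\le W_k$.*
2. *For every $n$ and every prior, the supremum of the guarantee over must-sell mechanisms with $k+1$ buyers is $W_k$. It remains $W_k$ if these mechanisms are also required to be pure bundling.*
3. *For every distribution of $Y$, the supremum of $R_k^*$ over all $n$ and all priors with that total value is $W_k$.*

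*Proof.* See Appendix A.1.

For $n=1$, part 2 recovers the must-sell guarantee of Brooks and Du (2021). As in their paper, the payment rule depends on the distribution of $Y$.

**Construction of the signals.** Nature splits $\Gamma_{k+1}$ uniformly into $k+1$ pieces and shows one piece to each buyer. All buyers then have the same virtual value for each good. If everything must be sold, it does not matter who gets what, and only the sum of virtual values over goods counts. Against $k$ buyers, nature uses the same signals and discards one piece.

**Construction of the extremal prior.** Suppose each level of total value is carried by its own good. The seller can then ration each level separately. As the levels become finer, this recovers the full value of the missing buyer.

### 3.1 Implications of Theorem 1

**Corollary 1.** *For $k\ge2$, every $n$ and every prior, $B_k\ge(1-1/k)R_k^*$. For no $k$ can the constant be increased.*

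**Corollary 2.** *Let $k=1$, and let $x\ge1$ solve $x-\log x=m/B$. For every $n$ and every prior,*
$$R^*\le B\Big(\log x+\frac1x\Big)\le B\Big(1+\log\frac mB\Big).$$
*For every pair $0<B\le m$, the first bound is the supremum of $R^*$ over all $n$ and all priors with those values of $B$ and $m$.*

*Proof.* See Appendix A.2.

For example, if pure bundling guarantees a quarter of the surplus, it earns more than half of the optimal guarantee. If $Y$ is uniform on $[0,1]$, then $W_1=1/4$ and $B\approx0.2036$. Pure bundling then secures at least $81\%$ of $R^*$, however $Y$ is divided among the goods.

## 4. Approximate Optimality of $\mathcal K$-Bundled Sales

From now on there is one buyer. A mechanism is *monotone* if $t$ is nondecreasing (Ben Moshe, Hart and Nisan, 2022). It is *subadditive* if, for all $w,w^1,\dots,w^J\in\mathbb R^n_+$,
$$w\cdot q(w)-t(w)\ \ge\ w\cdot\big(q(w^1)\vee\dots\vee q(w^J)\big)-\textstyle\sum_jt(w^j),\tag{2}$$
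where $\vee$ is the coordinatewise maximum. This class contains every price list with $p(K\cup K')\le p(K)+p(K')$, the buy-many mechanisms of Chawla, Teng and Tzamos (2022), and all lotteries over these. Categorical sales are both monotone and subadditive.

**Construction of the categories.** For each good let
$$a_i:=\max_{r\ge2}\frac{\mathbb E[v_i;\,T\le r]}{r},$$
and let $r_i$ be the smallest maximizer. Mass-market goods have small $r_i$, and goods valued mainly by the highest spenders have large $r_i$. Set
$$\tau_j=2(3/2)^j,\qquad K_j=\{i:\tau_j\le r_i<\tau_{j+1}\},\qquad z_j=y_1(\tau_{j+1})\qquad(j\ge0).$$
The mechanism $M_G$ sells each nonempty $K_j$ at a price that is log-uniform on $[z_je^{-5\tau_j/2},z_j]$, or zero if $z_j=0$. Let $\Pi$ be the larger of $B$ and the guarantee of $M_G$. Under stochastic comonotonicity, all goods of positive expected value fall into one category.

We also consider a seller who may have underestimated values. Let $\mathcal F_G^\varepsilon$ consist of the distributions of $w+\eta$, where the distribution of $w$ is in $\mathcal F_G$, $\eta\ge0$, and $\mathbb E\eta\le\varepsilon\,\mathbb Ev$. Monotone mechanisms have the same guarantee on $\mathcal F_G^\varepsilon$ as on $\mathcal F_G$.

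**Theorem 2.** *With one buyer, for every $n$ and every prior:*

1. *No monotone mechanism guarantees more than $12\,\Pi$, and no subadditive mechanism guarantees more than $25\,\Pi$.*
2. *For $0<\varepsilon\le1/2$, no mechanism of any kind guarantees more than $(9+5\log(1/\varepsilon))\,\Pi$ on $\mathcal F_G^\varepsilon$.*

*Proof.* See Appendix A.3.

Che and Zhong ask what kind of ambiguity would justify mixed bundling. By part 1, ambiguity about the buyer's information can favor mixed bundling with discounts by at most a constant factor. The constants are not optimized. They improve numerically on Corollary 2 only when total value is extremely dispersed.

## 5. Necessity of the Categories and of the Benchmark

**Theorem 3.** *Suppose there is one buyer.*

1. *For every integer $\kappa\ge1$ and $\delta>0$, there are an $n$ and a prior such that every lottery over separate sales and sales in at most $\kappa$ categories guarantees less than $\delta\,\Pi$.*
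2. *There is a universal constant $C$ such that $R^*\le Cn^44^nB$ for every prior on $n$ goods.*
3. *For every $n$, the supremum over priors of the ratio of $R^*$ to the best monotone guarantee is at least $2^{n-1}$. For subadditive mechanisms it is at least $2^{n-1}/(3\log2)$.*

*Proof.* See Appendix A.4.

By part 1, separate sales and pure bundling together are not enough. By parts 2 and 3, the worst-case ratio between optimal mechanisms and categorical bundling is $2^{\Theta(n)}$. In the Bayesian model this ratio is infinite for every $n\ge2$.

## 6. General Distributional Ambiguity

Now let guarantees be computed over a set $\mathcal F\subset\Delta(\mathbb R^n_+)$. Assume that $\mathcal F$ is nonempty, convex, weakly compact and closed under mean-preserving contractions, and that mean total value is at most $\bar m<\infty$ on $\mathcal F$.

These conditions hold when the seller knows the means, a bound on $\mathbb E|v|^2$, and upper bounds on any family of nonnegative continuous convex moments, provided these are consistent. The moments may concern overlapping bundles.

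Let $B(\mathcal F)$ be the best guarantee of pure bundling. Let $\Pi(\mathcal F)$ be the best guarantee of lotteries over categorical sales, in which the partition may be random.

**Theorem 4.** *For one buyer and such a set $\mathcal F$, no mechanism guarantees more than $B(\mathcal F)\big(1+\log(\bar m/B(\mathcal F))\big)$, read as zero if $B(\mathcal F)=0$. No monotone mechanism guarantees more than $12\,\Pi(\mathcal F)$, and no subadditive mechanism more than $25\,\Pi(\mathcal F)$.*

*Proof.* See Appendix A.5.

## 7. Concluding Remarks

Much of the robustness argument for bundling survives without symmetry or partitional knowledge. With common values, all multi-good screening is worth at most one more buyer. With a single buyer, an unbounded gain over categorical bundling requires a menu that is neither monotone nor subadditive.

We bound the optimal guarantee but do not identify the optimal mechanism for a given prior. Our results for several buyers do not cover private values. The best constants in Theorem 2 remain open, as does the exact growth rate in Theorem 3, whose base lies between $2$ and $4$.

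## A. Appendix: Proofs

We use two standard facts. First, with one good and one buyer, no mechanism beats the best posted price (Myerson, 1981). Second, a Bayesian game has an equilibrium if signals are independent, action spaces are compact metric, and payoffs are measurable, continuous in actions and integrably bounded (Balder, 1988). The second fact applies to every multi-buyer information structure constructed below.

### A.1 Proof of Theorem 1

For a unit exponential $S$ and $\Delta>0$,
$$\mathbb E[e^{-\Delta}f(S+\Delta)]=\mathbb E[f(S);\,S>\Delta].\tag{3}$$

**Lemma A.1.** *Suppose the buyers observe independent unit exponential signals $S_b$ with sum $\Sigma$, and the conditional mean of $v$ given the signals is $g(\Sigma)$. In any equilibrium, with $Q=\sum_bq_b$ and any $\Delta>0$,*
$$(1-e^{-\Delta})\,\mathrm{Revenue}\le\mathbb E\big[(g(\Sigma)-e^{-\Delta}g(\Sigma+\Delta))\cdot Q\big].$$

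*Proof.* Let $u(s)\ge0$ and $\bar t(s)$ be buyer $b$'s interim utility and payment. By independence, type $s+\Delta$ pays $\bar t(s)$ if he imitates type $s$. So, for almost every $s$,
$$u(s)=\mathbb E[g(\Sigma)\cdot q_b\mid S_b=s]-\bar t(s),\qquad u(s+\Delta)\ge\mathbb E[g(\Sigma+\Delta)\cdot q_b\mid S_b=s]-\bar t(s).$$
Hence
$$(1-e^{-\Delta})\bar t(s)\le\mathbb E\big[(g(\Sigma)-e^{-\Delta}g(\Sigma+\Delta))\cdot q_b\mid S_b=s\big]+e^{-\Delta}u(s+\Delta)-u(s).$$
By (3), the last two terms together have nonpositive expectation. Take expectations and sum over $b$. The argument also applies to truthful play in a direct mechanism. ∎

**Lemma A.2.** *Let $q$ be a feasible Lipschitz allocation rule on messages $s\in[0,\bar s]^k$, with right derivatives $\partial_bq_b$ in own messages. Put $D(s)=\sum_{b:s_b<\bar s}\partial_bq_b(s)$. Let $h:[0,\infty)\to\mathbb R$ be bounded, right-continuous, and constant on $[\bar s,\infty)$. Then some payment rule gives a guarantee of at least*
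$$\mathbb E\Big[\inf_s\{v\cdot D(s)+h(|s|)\}\Big]-\mathbb E\,h(\Gamma_k).$$

*Proof.* Let $H_j(\sigma)=\mathbb E\,h(\sigma+\Gamma_j)$. For $j\ge1$ we have $H_j(\sigma)=e^\sigma\int_\sigma^\infty e^{-r}H_{j-1}(r)\,dr$. So $H_j$ is Lipschitz, and its right derivative $H_j-H_{j-1}$ vanishes on $[\bar s,\infty)$. With $\sigma_b=s_1+\dots+s_b$ and $\sigma_0=0$, set
$$t_b(s)=H_{k-b+1}(\sigma_b)-H_{k-b+1}(\sigma_{b-1}).$$
The message $0$ costs nothing. Moreover,
$$\sum_b(t_b-\partial_bt_b)=\sum_b\big[H_{k-b}(\sigma_b)-H_{k-b+1}(\sigma_{b-1})\big]=h(|s|)-\mathbb E\,h(\Gamma_k).\tag{4}$$

In equilibrium, buyer $b$ does not gain by replacing $s_b$ with $\min\{s_b+\eta,\bar s\}$. Divide by $\eta$ and let $\eta\downarrow0$. Since $\partial_bt_b=0$ when $s_b=\bar s$, dominated convergence gives $\mathbb E\sum_b\partial_bt_b\ge\mathbb E[v\cdot D(s)]$. Adding the expectation of (4) proves the bound.

If $k=1$, raise all prices by a constant so that the lowest is zero, and assign each type his smallest optimal message. This is a feasible direct mechanism with at least the same guarantee. ∎

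**Upper bounds.** Given $v$ and $T$, draw $(S_1,\dots,S_{k+1})$ uniformly from the nonnegative vectors with sum $\Gamma_{k+1}$. These signals are independent unit exponentials, and $|g|=y_{k+1}$. For a must-sell mechanism with $k+1$ buyers, Lemma A.1 and (3) give
$$\mathrm{Revenue}\le\mathbb E[y_{k+1}(\Sigma)\mid S_1\le\Delta]\le\mathbb E[y_{k+1}(\Gamma_k+\Delta)].\tag{5}$$
The right side is at most $e^\Delta m$, and it decreases to $W_k$ as $\Delta\downarrow0$. This is the upper bound in part 2.

For part 1, take any $k$-buyer mechanism and an equilibrium under the signals $S_1,\dots,S_k$. Add a buyer who sees $S_{k+1}$, has a single message, and receives all unsold goods for free. The same strategies form an equilibrium with the same revenue, and (5) applies.

**Lower bound in part 2.** Let $\varphi_\gamma(\sigma)=\min\{1/\gamma,1/\sigma\}$. With $k+1$ buyers, give buyer $b$ the grand bundle with probability
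$$s_b\varphi_\gamma(|s|)+\frac{1-|s|\varphi_\gamma(|s|)}{k+1}.$$
This rule is must-sell. Its own-message derivatives are nonnegative and sum to $k\varphi_\gamma(|s|)$. Hence $v\cdot D(s)\ge Y\psi(|s|)$, where $\psi(\sigma)=k\varphi_\gamma(\sigma)\mathbf 1\{\sigma<\bar s\}$ is nonincreasing.

Take $h(\sigma)=-\int_{(0,\sigma]}y_{k+1}\,d\psi$. Because $y_{k+1}$ is nondecreasing, $Y\psi(\sigma)+h(\sigma)$ is minimized at $\sigma=\Gamma_{k+1}$. Lemma A.2, applied with $k+1$ buyers, gives the guarantee $\mathbb E[Y\psi(\Gamma_{k+1})]$. This tends to $W_k$ as $\gamma\downarrow0$ and $\bar s\uparrow\infty$.

**Part 3.** Write $y=y_{k+1}$. Fix $0<\gamma_1<\dots<\gamma_n<\gamma_{n+1}=\infty$ with $y(\gamma_1)>0$. Let $\delta_1=y(\gamma_1)$ and $\delta_j=y(\gamma_j)-y(\gamma_{j-1})$ for $j\ge2$. Put the whole value $Y$ on good $i$ when $\Gamma_{k+1}\in[\gamma_i,\gamma_{i+1})$, and on good $1$ when $\Gamma_{k+1}<\gamma_1$. Give good $i$ to buyer $b$ with probability
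$$\frac{s_b}{y(\gamma_i)}\sum_{j\le i}\delta_j\varphi_{\gamma_j}(|s|).\tag{6}$$
This is an average of feasible rules, so it is feasible.

Let $\psi_j(\sigma)$ equal $k/\gamma_j$ on $[0,\gamma_j)$, $(k-1)/\sigma$ on $[\gamma_j,\bar s)$, and zero afterwards, where $\bar s>\gamma_n$. Own-message derivatives in (6) are nonnegative, and $y(\gamma_i)D_i(s)\ge\sum_{j\le i}\delta_j\psi_j(|s|)$.

Take $h=\sum_j\delta_j(k/\gamma_j-\psi_j)$, in which every term is nonnegative. For all $s$,
$$v\cdot D(s)+h(|s|)\ge\sum_j\delta_j\frac{k}{\gamma_j}\mathbf 1\{\Gamma_{k+1}\ge\gamma_j\}.$$
As $\bar s\to\infty$, $\mathbb E\,\psi_j(\Gamma_k)$ tends to $\frac k{\gamma_j}\Pr(\Gamma_k<\gamma_j)+\Pr(\Gamma_{k-1}\ge\gamma_j)$. The bound of Lemma A.2 is therefore, in the limit, at least
$$\sum_j\delta_j\Big[\frac k{\gamma_j}\big(\Pr(\Gamma_{k+1}\ge\gamma_j)-\Pr(\Gamma_k\ge\gamma_j)\big)+\Pr(\Gamma_{k-1}\ge\gamma_j)\Big]=\sum_j\delta_j\Pr(\Gamma_k\ge\gamma_j).$$
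The equality uses $\Pr(\Gamma_k\ge\gamma)=e^{-\gamma}\sum_{l<k}\gamma^l/l!$. The last sum is $\mathbb E\,\hat y(\Gamma_k)$, where $\hat y$ is the lower step approximation of $y$ on the grid. It tends to $W_k$ as the grid is refined and extended. ∎

### A.2 Proofs of Corollaries 1 and 2

**Corollary 1.** By Theorem 1 and $\Gamma_k\le\Gamma_{k+1}$,
$$B_k\ge W_{k-1}\ge\tfrac{k-1}kW_k\ge\tfrac{k-1}kR_k^*.$$

For sharpness let $Y=\min\{e^T,H\}$, so that $y_k(\sigma)=\min\{1/\Pr(\Gamma_k>\sigma),H\}$. Since $e^\sigma\Pr(\Gamma_k>\sigma)$ is nondecreasing, $y_k(\sigma)\ge e^{-\Delta}y_k(\sigma+\Delta)$. Apply Lemma A.1 to a pure bundling mechanism and $k$ signals with sum $\Gamma_k$. Replacing $Q$ by $\mathbf 1$ can only raise the bound. As in (5), we get $B_k\le W_{k-1}$.

Write $\Gamma_j=\gamma^{(j)}(T)$. The formula for $\Pr(\Gamma_j\ge\gamma)$ shows that $\gamma^{(j)}(t)/t\to1$ as $t\to\infty$. Also $\mathbb E[1/\Gamma_{j+1}]<\infty$ for $j\ge1$. So, as $H\to\infty$,
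$$W_j=j\int_0^\infty\frac{\min\{1,He^{-t}\}}{\gamma^{(j+1)}(t)}\,dt\sim j\log\log H.\tag{7}$$
Thus $W_{k-1}/W_k\to1-1/k$. Part 3 of Theorem 1 supplies priors with $R_k^*$ arbitrarily close to $W_k$. ∎

**Corollary 2.** Offer a bundle $K$ at a price that is log-uniform on $[ze^{-r},z]$, as in Du (2018). A buyer who expects it to be worth $w$ pays at least $(\min\{w,z\}-ze^{-r})/r$ on average. This is concave in $w$. So under any information, revenue from $K$ is at least
$$\frac{\mathbb E\min\{v(K),z\}-ze^{-r}}{r}.\tag{8}$$

Let $L(r)=\mathbb E[Y;T\le r]$ and $\beta=\sup_{r>0}L(r)/r\in(0,m]$. Taking $K=N$ and $z=y_1(r)$ in (8) gives $B\ge\beta$.

Let $Y^*=\beta\min\{e^T,H\}$ with $\log H=m/\beta-1$, so that $\mathbb EY^*=m$. Let $L^*(r)=\mathbb E[Y^*;T\le r]$. For $r\le\log H$ we have $L^*(r)=\beta r\ge L(r)$. Beyond that point, $L^*$ is affine in $1-e^{-r}$, $L$ is convex in $1-e^{-r}$, and both end at $m$. Hence $L\le L^*$ everywhere, which means that $Y^*$ is a mean-preserving contraction of $Y$. No price earns more than $\beta$ against $Y^*$. This recovers the Roesler–Szentes value:
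$$B=\sup_{r>0}L(r)/r.\tag{9}$$

Since $W_1=\int_0^\infty\mathbb E[Y;\Gamma_2\le\gamma]\,\gamma^{-2}d\gamma$, replacing $Y$ by $Y^*$ does not lower $W_1$. Using $e^T=e^{\Gamma_2}/(1+\Gamma_2)$ and (1),
$$R^*\le B\int_0^\infty\min\Big\{\frac1{1+\gamma},He^{-\gamma}\Big\}d\gamma=B\Big(\log x+\frac1x\Big),$$
because the two terms in the minimum cross at $\gamma=x-1$. Sharpness follows from part 3 of Theorem 1 applied to $Y^*$, which has mean $m$ and, by (9), bundling guarantee $\beta$.

Finally, $1+\log(x-\log x)-\log x-1/x$ vanishes at $x=1$. Its derivative is $(1-\frac1x)\big(\frac1{x-\log x}-\frac1x\big)\ge0$, which gives the second inequality. ∎

### A.3 Proof of Theorem 2

For a Borel curve $\rho:(0,\infty)\to\mathbb R^n$, let $V(\rho)$ be the supremum of $\sum_{j<J}|\rho(s_j)-\rho(s_{j+1})|+|\rho(s_J)|$ over all $s_0<\dots<s_J$.

**Lemma A.3.** *Suppose the buyer's posterior mean is $e^S\rho(S)$, where $S$ is unit exponential and $\rho\ge0$. Then every mechanism earns at most $V(\rho)$. If $\rho\le\alpha$ for a fixed vector $\alpha$, monotone mechanisms earn at most $|\alpha|$ and subadditive mechanisms earn at most $(3\log2)|\alpha|$.*

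*Proof.* Fix $\Delta>0$ and $\theta\in(0,\Delta]$, and let $s_j=\theta+j\Delta$ for $j\ge0$. Let $q_j,t_j,u_j$ be the allocation, payment and utility of type $e^{s_j}\rho(s_j)$. Revenue equals $\int_0^\Delta\sum_je^{-s_j}t_j\,d\theta$.

Type $j+1$ does not prefer the option of type $j$, so
$$(1-e^{-\Delta})e^{-s_j}t_j\le q_j\cdot(\rho(s_j)-\rho(s_{j+1}))+e^{-s_{j+1}}u_{j+1}-e^{-s_j}u_j.$$
Sum over $j<J$, using $u_0\ge0$ and $e^{-s_J}u_J\le|\rho(s_J)|$. Revenue is then at most $\Delta V(\rho)/(1-e^{-\Delta})$. Let $\Delta\downarrow0$.

A monotone mechanism earns weakly more if $\rho$ is replaced by the constant curve $\alpha$, and $V(\alpha)=|\alpha|$.

For a subadditive mechanism take $\Delta=\log4$. Put $\bar q_j=q_0\vee\dots\vee q_j$ and $\bar q_{-1}=0$. By (2) and individual rationality,
$$e^{-s_j}t_j\le\alpha\cdot(\bar q_j-\bar q_{j-1})+\sum_{l<j}4^{l-j}e^{-s_l}t_l.$$
Each partial sum $X$ of $\sum_je^{-s_j}t_j$ therefore satisfies $X\le|\alpha|+X/3$. So revenue is at most $\frac32|\alpha|\log4$. ∎

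**Guarantee of $M_G$.** Let $r=5\tau_j/2=\tau_{j+1}+\tau_j$. On $\{T\le\tau_{j+1}\}$ we have $v(K_j)\le Y\le z_j$. Hence
$$\mathbb E\min\{v(K_j),z_j\}\ge\sum_{i\in K_j}\mathbb E[v_i;T\le r_i]\ge\tau_j\,a(K_j).$$
By (9),
$$Br\ge\mathbb E[Y;\tau_{j+1}<T\le r]\ge z_je^{-r}(e^{\tau_j}-1).$$
By (8), category $K_j$ therefore earns at least $\frac25a(K_j)-B/(e^{\tau_j}-1)$. Since $\sum_{j\ge0}(e^{\tau_j}-1)^{-1}<0.222$, summing over categories gives
$$|a|\le\tfrac52(\Pi+0.222B)\le3.055\,\Pi.\tag{10}$$

**Construction of the signal.** Fix $\varepsilon\in(0,1/2]$ and let $c=1+1/\varepsilon$. Let $U$ be uniform on $[1/c,1]$, and let $\Pr(I=j)=(1-1/c)c^{-j}$ for $j\ge0$, with $U$ and $I$ independent of each other and of everything else. Then $Uc^{-I}$ is uniform on $[0,1]$, so $Uc^{-I}\Gamma_2$ is unit exponential. In particular, $c^{-I}\Gamma_2$ stochastically dominates a unit exponential.

Let $T'=T$ if $T>2$. Otherwise draw $T'$ afresh from the distribution of $T$ given $T\le2$. Let $Z$ be the increasing function of $T'$ that has the distribution of $c^{-I}\Gamma_2$. Then $Z\ge T'$.

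The buyer observes $S=UZ$, which is unit exponential. Given $Z$, the density of $S$ is $f(s|Z)=(1+\varepsilon)\mathbf 1\{s\le Z\le cs\}/Z$. His posterior mean is thus $e^S\rho(S)$, where $\rho(s)=\mathbb E[v\,f(s|Z)]$.

**Bounding $\rho$.** Given $T\le2$, the variables $v$ and $Z$ are independent. Since $\mathbb Ef(s|Z)=e^{-s}\le1$, this event contributes at most $\bar v:=\mathbb E[v\mid T\le2]$ to $\rho(s)$. By (9), $|\bar v|\le2B/(1-e^{-2})\le2.32B$.

On $\{T>2\}$ we have $Z\ge T$, so $\Phi_i(z):=\mathbb E[v_i;T>2,Z\le z]\le a_iz$ for all $z>0$. Writing $1/Z=1/(cs)+\int_Z^{cs}z^{-2}dz$, this event contributes to $\rho_i(s)$ at most
$$(1+\varepsilon)\Big[\frac{\Phi_i(cs)}{cs}+\int_s^{cs}\frac{\Phi_i(z)}{z^2}dz\Big]\le(1+\varepsilon)(1+\log c)\,a_i.$$
Thus $\rho\le\alpha:=\bar v+(1+\varepsilon)(1+\log c)\,a$. By (10),
$$|\alpha|\le\big[2.32+3.055(1+\varepsilon)(1+\log c)\big]\Pi.\tag{11}$$

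**Part 1.** At $\varepsilon=1/2$ the bracket in (11) is below $12$. Apply Lemma A.3 and note that $36\log2<25$.

**Part 2.** Let $\tilde\rho_i(s)=\sup_{s'\ge s}\rho_i(s')$. Then $\tilde\rho$ is nonincreasing and at most $\alpha$, so $V(\tilde\rho)\le|\alpha|$. Also $\tilde\rho(s)\le(1+\varepsilon)\mathbb E[v\,\mathbf 1\{s\le Z\}/Z]$. Hence $\int\tilde\rho\le(1+\varepsilon)\mathbb Ev$, while $\int\rho=\mathbb Ev$.

The distribution of $e^S\tilde\rho(S)$ therefore lies in $\mathcal F_G^\varepsilon$, and every mechanism earns at most $|\alpha|$ against it. Since $1+\varepsilon\le3/2$ and $c\le3/(2\varepsilon)$, the bracket in (11) is at most $9+5\log(1/\varepsilon)$. ∎

### A.4 Proof of Theorem 3

**Part 1.** Let $Y=\min\{e^T,H\}$. Take a prior and a mechanism from (6), with $k=1$, whose guarantee is at least $W_1/2$. This mechanism is monotone. Indeed, the allocation rises with the message, so the smallest optimal message rises with the buyer's values, and a chosen message cannot cost more than a higher one.

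Replace each good by $2^\Lambda$ copies, and put its value on one copy chosen uniformly at random. Treating the copies as one good preserves monotonicity and the guarantee. By Theorem 2, the new prior has $\Pi\ge W_1/24$.

Let the buyer learn the original value vector and an independent integer $l$ that is uniform on $\{0,\dots,\Lambda\}$. For each original good, he also sees a uniformly random set of $2^l$ copies containing the valuable one. Given $l$, a copy of a good worth $z$ has posterior mean $z2^{-l}$ with probability $2^{l-\Lambda}$, and zero otherwise. At any price $p$ it earns
$$\frac1{\Lambda+1}\sum_l2^{l-\Lambda}p\,\mathbf 1\{2^lp\le z\}\le\frac{2z}{2^\Lambda(\Lambda+1)}.$$
So separate sales earn at most $2m/(\Lambda+1)$, which is below $1$ for large $\Lambda$.

The posterior value of any bundle is at most $Y\le e^T$, so each bundle earns at most $1$. Every lottery in the statement thus earns at most $\kappa$. By (7), $W_1\to\infty$ as $H\to\infty$. ∎

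**Part 2.** The next lemma mixes groups of types so that the composition of value changes little from one mixture to the next. Its recursion on dimension is in the spirit of nested convex body chasing (Bansal et al., 2018).

**Lemma A.4.** *Let $p_1,\dots,p_J$ lie in a $d$-dimensional affine subspace of a Euclidean space and have diameter $D$. Let $w_j>0$ satisfy $w_{j+1}\ge(4d+3)w_j$. Then there are numbers $c_{jl}\ge0$, zero for $l<j$, such that*
$$\sum_jc_{jl}=w_l,\qquad0<\omega_j:=\sum_lc_{jl}\le4^dw_j,$$
*and the averages $\zeta_j=\sum_lc_{jl}p_l/\omega_j$ satisfy $\sum_{j<J}\|\zeta_{j+1}-\zeta_j\|\le6dD$.*

*Proof.* For $d=0$ take $c_{jj}=w_j$. Now let $d\ge1$, and let $D_j$ be the diameter of $\{p_j,\dots,p_J\}$.

Call $J$ a *marker*. Given a marker $e$, the next marker is the largest $j<e$ with $D_j>2D_e$, if there is one. The *block* of $e$ consists of the indices below $e$ and above the next marker, or of all indices below $e$ if there is no next marker. Summing over markers, $\sum_eD_e\le2D$.

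For a marker with $D_e>0$, choose $p,p'$ among $p_e,\dots,p_J$ at distance $D_e$. Each $p_j$ in the block is within $2D_e$ of both, and hence within $3D_e/2$ of their perpendicular bisector. So some $\xi_j\in[p,p']$ puts $\tilde p_j=(p_j+3\xi_j)/4$ on that bisector. The points $\tilde p_j$ lie in a $(d-1)$-dimensional affine subspace. Their diameter is at most $D_e/2$, because $\tilde p_j-\tilde p_l$ is an orthogonal projection of $(p_j-p_l)/4$.

Go through $j=1,\dots,J$ in order. Let $\tilde w_j$ be the weight of $j$ not yet borrowed by earlier indices. If $\tilde p_j$ is defined, index $j$ borrows $3\tilde w_j$ from $p$ and $p'$ in the proportions that give $\xi_j$. Earlier indices borrow at most $3\sum_{l<j}w_l\le3w_j/(4d+2)$ from $j$. Hence $\tilde w_j>0$ and $\tilde w_{j+1}\ge(4d-1)\tilde w_j$.

Apply the induction hypothesis within each such block to the points $\tilde p_j$ with weights $4\tilde w_j$. For every other $j$, set $c_{jj}=\tilde w_j$. This gives the required weights.

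Steps inside blocks have total length at most $\sum_e6(d-1)D_e/2\le6(d-1)D$. Every $\zeta_j$ lies in the convex hull of $p_j,\dots,p_J$, so the step from $j$ to $j+1$ has length at most $D_j$. The step from a block to its marker $e$ and the step out of $e$ therefore total at most $3D_e$. These add at most $6D$. ∎

Normalize $B=1$, so that $L(r)\le r$ by (9). Let $\mu=4n+3$, $\lambda=4^{n+1}\mu^2$ and $A=2\log\lambda=O(n)$. If $m\le A(1+\mu)$, then $R^*\le m$ proves the claim.

Otherwise, split the range of $T$ into consecutive intervals $I_0,\dots,I_J$ with $J\ge1$. Choose them so that $w_j:=\mathbb E[Y;T\in I_j]$ equals $A\mu^j$ for $j<J$, and $A\mu^J\le w_J\le A(\mu^J+\mu^{J+1})$. Let $\pi_j=\Pr(T\in I_j)$. Because $L(r)\le r$, we have $\pi_0\ge1/2$, and $\pi_j\le\exp(-A\mu^{j-1})$ for $j\ge1$.

For $j\ge1$, let $p_j=(\mathbb E[v;T\in I_j],\pi_j)/w_j\in\mathbb R^{n+1}$. The first $n$ coordinates of these points sum to one, and their norms and diameter are at most $2$. Apply Lemma A.4 with $d=n$, and set
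$$s_j=\frac1\lambda\sum_{1\le l\le j}\omega_l\le\frac{4^n\cdot2A\mu^{j+1}}\lambda=\frac{A\mu^{j-1}}2.$$

When $T\in I_l$ with $l\ge1$, draw the signal $S$ with density $\lambda c_{jl}/(\omega_jw_l)$ on $(s_{j-1},s_j]$. This density integrates to one. Together, these types contribute a density of value $\rho^0(s)$ and a density of probability $\nu(s)$. The pair $(\rho^0,\nu)$ equals $\lambda\zeta_j$ on $(s_{j-1},s_j]$ and is zero after $s_J$. On $(s_{j-1},s_j]$,
$$\nu(s)\le\lambda\exp(-A\mu^{j-1})\le\exp(-A\mu^{j-1}/2)\le e^{-s}.$$
So when $T\in I_0$, we may draw $S$ with density $(e^{-s}-\nu(s))/\pi_0$.

Then $S$ is unit exponential. The posterior mean is $e^S\rho(S)$, where $\rho=\rho^0+(e^{-s}-\nu)\,\mathbb E[v\mid T\in I_0]$ and $|\mathbb E[v\mid T\in I_0]|\le2A$. Lemmas A.3 and A.4 give
$$R^*\le V(\rho)\le2A+\lambda(\sqrt n+2A)(12n+2)=O(n^44^n).\qquad∎$$

**Part 3.** As in Briest et al. (2015) and Hart and Nisan (2019), we place a sequence of value directions at widely separated scales. To survive the buyer's worst-case information, the sequence needs a stronger property than theirs.

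A *ladder* consists of allocations $x_0,\dots,x_J\in[0,1]^n$ and vectors $p_1,\dots,p_J\in\mathbb R^n_+$ whose steps $d_j=x_j-x_{j-1}$ satisfy $d_j\cdot p_l>0$ for all $j\le l$. Its *gain* is $\sum_jg_j$, where $g_j=d_j\cdot p_j$.

*Each new good nearly doubles the gain.* Fix $\eta\in(0,1/2)$ and a ladder. Choose $w_1,w_2,\dots\in(0,\eta]$ successively so that $g_jw_l/w_j\le d_j\cdot p_l$ for all $j\le l$. Choose integers $N_j\ge g_j/w_j$. Start the new coordinate at $1$, and replace step $j$ by $N_j$ repetitions of the following two steps:
$$\frac1{N_j}\Big((1-\eta)d_j,\ -(1-2\eta)\frac{g_j}{w_j}\Big)\quad\text{with vector }(p_j,0),$$
$$\frac1{N_j}\Big(\eta d_j,\ (1-2\eta)\frac{g_j}{w_j}\Big)\quad\text{with vector }(p_j,w_j).$$
The allocations stay in the unit cube. For $l\ge j$, each new step has inner product at least $\eta\,d_j\cdot p_l/N_j>0$ with both $(p_l,0)$ and $(p_l,w_l)$. So this is a ladder, and the gain is multiplied by $2-2\eta$.

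Start from one good with $x_0=0$ and $x_1=p_1=1$. We obtain a ladder on $n$ goods with gain $(2-2\eta)^{n-1}$ and all $p_j\le\alpha:=(1,\eta,\dots,\eta)$.

*From a ladder to a prior.* For large $\Lambda$, let $s_0=0$, $s_j=s_{j-1}+\Lambda^j$ for $j\le J$, and $s_{J+1}=\infty$. Let $S$ be unit exponential. Set $v=e^Sp_l$ when $S\in[s_{l-1},s_l)$ with $l\le J$, and $v=0$ when $S\ge s_J$.

In Lemma A.2, take $\bar s=s_J$ and let $q$ interpolate $q(s_j)=x_j$ linearly. With $A=\max_{j,l}|d_j\cdot p_l|$, take $h=2Ae^{s_{j-1}}/\Lambda$ on $[s_{j-1},s_j)$ for $j\le J+1$. Then $\mathbb E\,h(\Gamma_1)\le2A(J+1)/\Lambda$.

Suppose $S\in[s_{l-1},s_l)$ with $l\le J$, and consider a message $s\in[s_{j-1},s_j)$.

- If $j\le l$, then $v\cdot D(s)=e^Sd_j\cdot p_l/\Lambda^j\ge e^Sg_l/\Lambda^l$ for large $\Lambda$.
- If $j>l$, then $v\cdot D(s)+h(s)\ge e^SA/\Lambda\ge e^Sg_l/\Lambda^l$.

Also $h\ge0$. Lemma A.2 therefore gives
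$$R^*\ge(2-2\eta)^{n-1}-2A(J+1)/\Lambda.$$
Against a fully informed buyer, Lemma A.3 bounds monotone revenue by $|\alpha|=1+(n-1)\eta$ and subadditive revenue by $(3\log2)|\alpha|$. Let $\Lambda\to\infty$ and then $\eta\to0$. ∎

### A.5 Proof of Theorem 4

Let $\mathcal C$ be the set of payment functions of finite lotteries over categorical sales with log-uniform or zero prices. It is a convex set of bounded continuous functions. The map $(t,F)\mapsto\int t\,dF$ is bilinear and separately continuous, and $\mathcal F$ is convex and compact. By Sion's (1958) minimax theorem, there is $F^*\in\mathcal F$ with
$$\Pi(\mathcal F)\ge\sup_{t\in\mathcal C}\min_{F\in\mathcal F}\int t\,dF=\sup_{t\in\mathcal C}\int t\,dF^*.$$

If $F^*$ has mean zero, every guarantee is zero. Otherwise take $G=F^*$ as the prior. The mechanism $M_G$ and the mechanisms approaching $B$ in (9) have payments in $\mathcal C$, so the right side is at least the number $\Pi$ for this prior. Since $\mathcal F_G\subset\mathcal F$, no mechanism guarantees more on $\mathcal F$ than on $\mathcal F_G$. Theorem 2 now gives the bounds for monotone and subadditive mechanisms.

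Repeat the argument with pure bundling alone. This yields a prior $G\in\mathcal F$ whose bundling guarantee is at most $B(\mathcal F)\le\bar m$. Apply Corollary 2 to $G$. The function $b(1+\log(m/b))$ is nondecreasing in both arguments on $0<b\le m$, which gives the first claim. ∎
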